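# The Limit of Rationality of the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal distribution model (MDM) is a tractable alternative to the random utility model (RUM), and each generates choice probabilities that the other cannot. This paper determines how far outside RUM an MDM can lie. For every MDM, on any number of products, there is a single RUM with independent utilities that is within total variation distance
$$\Delta=\max_{0<a<1}(1-a)\big(1-a^{a/(1-a)}\big)=0.2823\ldots$$
on every assortment. A polynomial-sized example, in which consumers choose uniformly among their $k$ best available products, shows that no smaller constant works, even with arbitrarily correlated utilities. We then find the worst case for every $f$-divergence. It equals $1-\ln 2$ for the Kullback–Leibler loss. In addition, the log-likelihood advantage of MDM over RUM on arbitrary data is at most one nat per observation, and this is sharp. When MDM is instead fitted to data from independent utilities, the worst total variation loss is again exactly $\Delta$, while the Kullback–Leibler loss is unbounded.

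## 1. Introduction

Choice models turn the sales observed on a few assortments into forecasts for many others. The standard behavioral hypothesis is the random utility model (RUM), under which a population is a probability distribution over rankings of the products (Block and Marschak 1960). Fitting this model is computationally hard, which has led to interest in hypotheses that are easier to work with. An analyst who adopts one would like to know how much it can disagree with RUM.

### 1.1. The choice model and the research questions

The marginal distribution model (MDM) of Natarajan et al. (2009) fixes the distribution of each product's utility. For every assortment, it then selects the joint distribution with the largest expected maximum utility. With identical marginals it becomes the additive perturbed utility (APU) model of Fudenberg et al. (2015). Because the joint distribution changes with the assortment, an MDM need not be a RUM.

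Ruan et al. (2022) characterize MDM through a ranking of the assortments and show that consistency with it can be tested in polynomial time. Their Theorem 3 shows that neither MDM nor RUM contains the other. Their example of an MDM outside RUM has four products and violates a Block–Marschak inequality by $0.05$, which certifies an average total variation distance of $0.0125$. Their experiments find that the two models fit data similarly, and that MDM does particularly well when utilities are independent.

These findings raise three questions. How far can the separation be increased when there are many products? How much better than RUM can MDM fit a dataset? And how well is MDM guaranteed to fit data generated by independent utilities?

### 1.2. Contributions

**The exact distance from MDM to RUM.** Theorem 1 shows that the largest total variation distance from an MDM to RUM is $\Delta=0.2823\ldots$. The upper bound holds on all assortments at once. The lower bound is approached within $O(n^{-1/4})$ by an APU model on $n$ products and $O(n^{3/2})$ assortments. The constant is therefore exact for APU as well.

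**The worst case under every divergence.** Theorem 2 reduces the problem, for any $f$-divergence, to approximating the uniform distribution on $[0,1]$ by a mixture of exponential distributions. Corollary 1 solves this problem for the Kullback–Leibler (KL) loss and gives the sharp likelihood comparison on arbitrary data.

**The cost of fitting MDM to independent utilities.** Theorem 3 gives the corresponding formula in the opposite direction. In total variation, each of the two classes lies within $\Delta$ of the other, and neither bound can be improved.

Table 1 lists the values, where $U_T$ is uniform on $[0,T]$, $E_\theta$ is exponential with rate $\theta$, and $E_\pi$ is a mixture of exponentials.

**Table 1.** Exact worst-case loss of the best-fitting model.

| Data generated by | Fitted by | Total variation | KL | Any $f$-divergence $D$ |
|---|---|---|---|---|
| MDM or APU | RUM | $\Delta$ | $1-\ln 2$ | $\inf_\pi D(U_1\Vert E_\pi)$ |
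| Independent utilities | MDM | $\Delta$ | $\infty$ | $\inf_T D(E_1\Vert U_T)$ |

Section 2 reviews earlier work and defines the models. Section 3 establishes the total variation result, and Sections 4 and 5 treat general losses in the two directions. Sections 6 and 7 discuss limitations and conclude. Proofs omitted from the text are in the electronic companion (EC).

## 2. Related literature and a description of the models

### 2.1. On the relationship between perturbed utility and random utility

Hofbauer and Sandholm (2002) show that smooth additive random utility models have perturbed utility representations, and that the converse fails with four or more alternatives. Feng et al. (2017), Fudenberg et al. (2015) and Ruan et al. (2022) give further inclusions and separations. In online learning, Kim and Tewari (2019) show that Tsallis regularization cannot be reproduced by independent perturbations, and Li et al. (2024) reproduce separable regularizers with perturbations whose joint law depends on the utilities. These results concern exact representation.

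Jagabathula and Rusmevichientong (2019) measure the distance from data to RUM by the *limit of rationality*, and Ruan et al. (2022) define the analogous *limit of MDM*. We are not aware of an earlier evaluation of either limit in the worst case over the classes in Table 1. The best upper bound we can extract from earlier work is $1/e\approx0.368$ in total variation. It follows from the correlation gap argument (Agrawal et al. 2012), as explained in Section 3.2.

### 2.2. The models and their limits

Let $\mathcal N=\{1,\dots,n\}$ be the products and $\mathcal S$ a collection of nonempty assortments. Choice data consist of a probability vector $p_S=(p_{i,S}:i\in S)$ for each $S\in\mathcal S$. We write $\mathcal P_{\rm RUM}$ for the polytope of data generated by distributions over rankings. Its subset $\mathcal P_{\rm IND}$ is generated by independent utilities with continuous distribution functions.

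An MDM has utilities $\nu_i+\tilde\epsilon_i$, where $\tilde\epsilon_i$ has distribution function $F_i$.

**Assumption 1.** *Each $F_i$ is absolutely continuous, is strictly increasing on its support, and has a finite mean.*

The optimality conditions for MDM (Natarajan et al. 2009, Mishra et al. 2014, Ruan et al. 2022, Section 2.2) give
$$p_{i,S}=1-F_i(\lambda_S-\nu_i),\tag{1}$$
where $\lambda_S\in[-\infty,\infty)$ is any threshold at which these numbers sum to one over $S$. Let $\mathcal P_{\rm MDM}$ be the set of such data and $\overline{\mathcal P}_{\rm MDM}$ its closure.

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-divergence is $D(P\Vert Q)=\int f(dP/dQ)\,dQ$, with the usual limiting conventions where a density vanishes. Examples are KL and the total variation distance TV, which is half the 1-norm. Given positive weights $w_S$ summing to one, the two limits of data $d$ are
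$$\mathcal L^D_{\rm RUM}(d)=\min_{q\in\mathcal P_{\rm RUM}}\sum_{S}w_SD(d_S\Vert q_S),\qquad 
\mathcal L^D_{\rm MDM}(d)=\min_{p\in\overline{\mathcal P}_{\rm MDM}}\sum_{S}w_SD(d_S\Vert p_S).$$

We use the following standard properties (Liese and Vajda 2006, Liero et al. 2018, Section 2). An $f$-divergence is nonnegative and jointly convex. It does not increase when the same Markov kernel is applied to both arguments, which is the data processing inequality. On a compact metric space, it is jointly lower semicontinuous under weak convergence.

### 2.3. Related proof techniques

Representing choice as a race between exponential clocks is classical for the logit model (see Yellott 1977). Our polynomial-sized example uses sliding windows from the study of acyclic digraphs in which every directed cut has about a quarter of the weight or less (Alon et al. 2007, Ai et al. 2023).

For general divergences, we use the random sequences with indistinguishable subsequences in Jakobsen et al. (2016). The appearance of exponential mixtures is a de Finetti phenomenon, related to the invariant random orders of Jacka and Warren (2007). Fu et al. (2021) use a Ramsey argument in a similar spirit for a different problem, oblivious contention resolution.

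## 3. The exact distance from MDM to RUM

We first show that MDM and independent utilities can be described by the same functions. We then use this description to prove the main result.

### 3.1. A common representation for the two models

A *clock family* $G=(G_i:i\in\mathcal N)$ consists of continuous nondecreasing functions $G_i:[0,1]\to[0,\infty]$ with $G_i(0)=0$ and $G_i(1)=\infty$. Write $G_S=\sum_{i\in S}G_i$. The family defines two choice models.

- In the first, $p^G_{i,S}=G_i(t_S)$, where $G_S(t_S)=1$. By monotonicity, the choice of $t_S$ does not matter.
- In the second, the products have independent times $\tau_i$ with $\mathbb P(\tau_i>t)=e^{-G_i(t)}$, and $q^G_{i,S}$ is the probability that $i$ has the smallest time in $S$.

**Lemma 1.** *For every collection $\mathcal S$, we have $\overline{\mathcal P}_{\rm MDM}=\{p^G\}$ and $\mathcal P_{\rm IND}=\{q^G\}$, where $G$ ranges over clock families.*

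**Proposition 1 (A common kernel).** *For every clock family $G$ and assortment $S$, there is a Markov kernel $\kappa_S$ from $(0,\infty)$ to $S$ such that, for all $T,\theta\in(0,\infty)$,*
$$U_T\kappa_S=p_S^{G/T}\qquad\text{and}\qquad E_\theta\kappa_S=q_S^{\theta G}.$$

The kernel records which product is accumulating mass when the total $G_S$ passes a given level. MDM draws this level from a uniform distribution, and independent utilities draw it from an exponential distribution. The two models are therefore no further apart than these two distributions.

Our lower bounds for RUM use the *top-$k$ rule*. On an assortment with at least $k$ products, it chooses uniformly among the $k$ products with the smallest indices.

**Lemma 2.** *On assortments of size at least $k$, the top-$k$ rule is a limit of MDMs with identical marginals.*

These three statements are proved in Section EC.1.

### 3.2. A sharp bound in total variation

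Let $\varphi(a)=(1-a)(1-a^{a/(1-a)})$, so that $\Delta=\max_{0<a<1}\varphi(a)$.

**Theorem 1 (The distance from MDM to RUM).**

*a) For every MDM $p$, there is a RUM $q$ with independent utilities such that $\mathrm{TV}(p_S,q_S)\le\Delta$ for every assortment $S$.*

*b) There is a constant $C$ with the following property. For every $n$, some MDM $p$ with identical marginals, on a weighted collection of at most $Cn^{3/2}$ assortments of $n$ products, satisfies*
$$\mathcal L^{\rm TV}_{\rm RUM}(p)\ge\Delta-Cn^{-1/4}.$$

Part a) implies that when product revenues lie in $[0,R]$, the two models' expected revenues differ by at most $\Delta R$ on every assortment. By convexity, every latent-class mixture of MDMs is also within $\Delta$ of a RUM.

For comparison, suppose we keep the marginals of the MDM and make the utilities independent. Product $i$ is then chosen with a utility above $\lambda_S$ with probability at most $p_{i,S}$. These events have total probability $1-\prod_{i\in S}(1-p_{i,S})\ge1-1/e$, which gives the bound $1/e$ mentioned earlier. The model in part a) improves on this by changing the marginals.

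Simple behavior is already close to the worst case. Inequality (5) below shows that the distance from the top-three rule to RUM can be made as large as $\varphi(1/3)-o(1)$, where $\varphi(1/3)=0.2817\ldots$.

*Proof.* **Upper bound.** For $0<a<1$, differentiation gives
$$\max_{0\le z\le1}\big(z-z^{1/a}\big)=(1-a)\,a^{a/(1-a)},\tag{2}$$
with the maximum at the positive solution of $z^{1/a}=az$. Comparing the probabilities of $(a,1]$ and applying (2) to $z=e^{-a\theta}$, we obtain
$$\mathrm{TV}(U_1,E_\theta)\ \ge\ 1-a-(e^{-a\theta}-e^{-\theta})\ \ge\ \varphi(a)\qquad\text{for all }a,\theta.\tag{3}$$

Let $\theta^*\approx1.6946$ be the root in $(1,2)$ of $\ln\theta=\theta^2e^{-\theta}$, and let $a^*=(\ln\theta^*)/\theta^*\approx0.3113$. The uniform density exceeds that of $E_{\theta^*}$ exactly on $(a^*,1]$. Moreover, $e^{-\theta^*}=a^*e^{-a^*\theta^*}$. Both inequalities in (3) are thus equalities at $(a^*,\theta^*)$, and so
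$$\Delta=\varphi(a^*)=\mathrm{TV}(U_1,E_{\theta^*})=\min_\theta\mathrm{TV}(U_1,E_\theta).\tag{4}$$

Apply Lemma 1 to the collection of all assortments to write $p=p^G$, and take $q=q^{\theta^*G}$. Proposition 1 and data processing prove a).

**Lower bound.** We proceed in four steps.

*Step 1: The assortments.* Fix integers $j,k,b,W$ with $1\le j\le k/2$, $b\ge k$ and $W\ge2$. Put $a=j/k$ and $r=(k-j)/j\ge1$. Divide the products into $L=W^2+W$ consecutive blocks $B_1,\dots,B_L$, each of size $b$. Draw an assortment as follows.

1. Choose an offset $c$ uniformly from $\{0,\dots,W^2-1\}$.
2. Choose a uniformly random pair $x<y$ from the window $\{c+1,\dots,c+W\}$.
3. Independently choose a uniformly random $j$-subset $A\subseteq B_x$ and a uniformly random $(k-j)$-subset $A'\subseteq B_y$.
4. Offer $S=A\cup A'\cup B_{y+1}\cup\dots\cup B_L$.

The set $A'$ occupies positions $j+1,\dots,k$ of $S$. The top-$k$ rule gives it probability $1-a$.

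*Step 2: A necessary condition for choosing from $A'$.* Fix a ranking. Call a product a *leader* if the ranking prefers it to every product in every later block. If the ranking chooses from $A'$, then the chosen product is a leader, because $S$ contains all later blocks. Also, $A$ has no leader, because a leader in $A$ would be preferred to all of $A'$. Let $\mathcal E$ be the event that $A$ has no leader and $A'$ has one.

Let $v_\ell$ be the fraction of nonleaders in $B_\ell$, and put $z_\ell=v_\ell^{\,j}$. Given $(x,y)$, the set $A$ has no leader with probability at most $z_x$. Sampling $A'$ with replacement would repeat a product with probability at most $k^2/b$. Hence $A'$ has no leader with probability at least $z_y^r-k^2/b$, and
$$\mathbb P(\mathcal E)\le\mathbb E\big[z_x-z_xz_y^r\big]+k^2/b.$$

*Step 3: Averaging over the window.* Let $\mu=\mathbb Ez_x$, and let $m$ be the average of $z_\ell$ over the window. Shifting $c$ by less than $W$ changes its law by at most $1/W$ in total variation. Therefore $|\mathbb Em-\mu|\le1/W$. Summing over distinct indices in the window gives
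$$\mathbb E[z_xz_y\mid c]=\frac{\sum_{\ell\ne\ell'}z_\ell z_{\ell'}}{W(W-1)}\ge m^2-\frac1W .$$
By Jensen's inequality, $\mathbb E[z_xz_y]\ge\mu^2-3/W$.

Convexity gives $z_y^r\ge\mu^r+r\mu^{r-1}(z_y-\mu)$. Multiplying by $z_x$ and taking expectations yields $\mathbb E[z_xz_y^r]\ge\mu^{r+1}-3r/W$. Since $r+1=1/a$, identity (2) shows that
$$\mathbb P(\mathcal E)\le(1-a)a^{a/(1-a)}+3r/W+k^2/b.$$

This holds for every ranking, so it bounds the average probability that any RUM assigns to $A'$. With the law of $S$ as weights, the top-$k$ rule $p$ therefore satisfies
$$\mathcal L^{\rm TV}_{\rm RUM}(p)\ge\varphi(j/k)-3r/W-k^2/b.\tag{5}$$

*Step 4: The size of the instance.* We may assume that $n$ is large. Let $k$ be the largest integer with $2k^8\le n$, and let $j$ be the integer nearest to $a^*k$. Take $W=k^2$ and $b=k^4$, leaving any extra products unused. Since $\varphi$ is smooth and has an interior maximum at $a^*$, the right side of (5) is $\Delta-O(k^{-2})$.

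The event $\mathcal E$ depends on the ranking only through its set of leaders, of which there are at most $2^n$. Draw $nk^4$ assortments independently. By Hoeffding's inequality, the probability that the frequency of $\mathcal E$ exceeds its mean by $k^{-2}$ for some set of leaders is at most $2^ne^{-2n}<1$. Some sample of $O(n^{3/2})$ assortments, with its empirical weights, thus retains the bound $\Delta-O(k^{-2})$.

Finally, Lemma 2 lets us replace the top-$k$ rule by an MDM with identical marginals at a further cost of $k^{-2}$. As $k^{-2}=O(n^{-1/4})$, this proves b). ∎

The approximating RUM is often a familiar model. For exponential marginals, we may use the tail functions $e^{-\alpha_i(\lambda-\nu_i)}$ as clocks, with $\lambda$ decreasing from $+\infty$ to $-\infty$. Then $q^{\theta G}$ is the heteroscedastic extreme value model of Bhat (1995). Uniform marginals lead in the same way to negative exponential noise, as in the exponomial model of Alptekinoğlu and Semple (2016).

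## 4. The limit of rationality of MDM under general losses

Write $\delta_u$ for the point mass at $u$, and set $E_0=\delta_\infty$ and $E_\infty=\delta_0$. For a probability distribution $\pi$ on $[0,\infty]$, let $E_\pi=\int E_\theta\,\pi(d\theta)$. The suprema below range over all numbers of products, assortment collections and weights.

**Theorem 2 (The worst MDM for every divergence).** *For every $f$-divergence $D$,*
$$\sup_{p\in\mathcal P_{\rm MDM}}\mathcal L^D_{\rm RUM}(p)=\inf_\pi D(U_1\Vert E_\pi).$$
*The supremum is unchanged if the marginals are required to be identical. For each MDM $p$ and each $\pi$, a single RUM $q$ satisfies $D(p_S\Vert q_S)\le D(U_1\Vert E_\pi)$ on all assortments.*

The upper bound comes from Proposition 1. For the lower bound, we construct random assortments on which every RUM chooses a position that is nearly a mixture of geometric random variables, over the first $k$ positions. The top-$k$ rule chooses a uniform position. The same family of instances is thus asymptotically worst for all divergences.

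**Corollary 1 (Likelihood comparisons).**

*a) $\sup_{p\in\mathcal P_{\rm MDM}}\mathcal L^{\rm KL}_{\rm RUM}(p)=1-\ln2$.*

*b) For every MDM $p$, some RUM $q$ with independent utilities satisfies $q_{i,S}\ge p_{i,S}/e$ for all $i\in S\subseteq\mathcal N$.*

*c) Over arbitrary choice data $d$, $\ \sup_d\big[\mathcal L^{\rm KL}_{\rm RUM}(d)-\mathcal L^{\rm KL}_{\rm MDM}(d)\big]=1$. In particular, the constant $e$ in b) cannot be reduced, even for general RUMs.*

When the weights are the frequencies with which assortments were offered, the difference in c) is the gap between the two maximized log-likelihoods, per observation. Theorem 2 and Corollary 1 are proved in Section EC.2.

## 5. The limit of MDM under independent utilities

Ruan et al. (2022, Section 7.2) observe numerically that MDM fits independent utilities well. The next result gives the exact guarantee.

**Theorem 3 (The worst independent utilities for every divergence).** *For every $f$-divergence $D$,*
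$$\sup_{q\in\mathcal P_{\rm IND}}\mathcal L^D_{\rm MDM}(q)=\inf_{0<T<\infty}D(E_1\Vert U_T).$$
*For each $q\in\mathcal P_{\rm IND}$ and each $T$, a single $p\in\overline{\mathcal P}_{\rm MDM}$ satisfies $D(q_S\Vert p_S)\le D(E_1\Vert U_T)$ on all assortments. The supremum is $\Delta$ for total variation and is infinite for KL.*

In the hard instance, a consumer inspects the products in a fixed order and accepts each with a small probability. The chosen position is then nearly exponential. We show that on most assortments, an MDM can only produce a step-shaped profile, apart from mass on a negligible set of positions. The proof is in Section EC.3.

Theorems 1 and 3 identify the Hausdorff distance between MDM and independent utilities in the metric $\max_S\mathrm{TV}$. Its supremum over $n$ is $\Delta$, and this value is approached in both directions.

## 6. Limitations

The constants are worst-case values for large product universes. They do not predict the much smaller losses that Ruan et al. (2022) report with eight products. Our examples use large assortments, and we do not determine the best constants for a fixed maximum assortment size.

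We do not claim that the exponent $1/4$ in Theorem 1 is optimal. The lower bounds in Sections 4 and 5 rely on a construction of tower-type size, so they identify the suprema without giving a useful rate of convergence.

## 7. Conclusions

The separation between MDM and RUM can be increased to $0.2823\ldots$ in total variation, and no further. Uniform choice among a few best products nearly attains this value. For every $f$-divergence, the worst cases in Table 1 reduce to comparing a uniform distribution with exponential distributions. These comparisons bound both what MDM can gain over RUM and what it can lose when utilities are independent.

# E-companion

Sections EC.1, EC.2 and EC.3 contain the remaining proofs for Sections 3, 4 and 5, respectively.

## EC.1. Proofs of the Results in Section 3

We first record a stability estimate. Suppose that $G_i$ and $G'_i$ are real nondecreasing functions with $\sup|G_i-G'_i|\le\eta$, and that $G_S(t)=G'_S(t')=1$. The differences $G_i(t)-G_i(t')$ all have the same sign, so their absolute values sum to $|1-G_S(t')|\le n\eta$. Hence
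$$\sum_{i\in S}|G_i(t)-G'_i(t')|\le2n\eta.\tag{EC.1}$$

### EC.1.1. Proof of Lemma 1

The model $q^G$ has the independent utilities $-\tau_i$, whose distribution functions are continuous. Conversely, given such utilities, apply a common decreasing homeomorphism from $\mathbb R$ onto $(0,1)$ to obtain times $\tau_i$. Setting $G_i(t)=-\ln\mathbb P(\tau_i>t)$ gives the required clock family.

For an MDM, list the assortments as $S_1,\dots,S_m$ in nonincreasing order of $\lambda_S$. By (1), each product's probability is nondecreasing along the assortments that contain it. This is the ranking property of Ruan et al. (2022, Theorem 1). There are finitely many lists, so every $p\in\overline{\mathcal P}_{\rm MDM}$ also has such a list.

Set $G_i(0)=0$ and $G_i(\ell/(m+1))=p_{i,S_\ell}$ for $i\in S_\ell$. Interpolate linearly, and let $G_i$ increase continuously to $\infty$ after its last specified point. Then $p=p^G$.

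Conversely, fix $G$. Truncating each $G_i$ at one does not affect the values at $t_S$. Approximate $\min(G_i,1)$ uniformly by a strictly increasing piecewise linear function $G'_i$ with $G_i'(0)=0$ and $G_i'(1)=1$. Utilities with $\mathbb P(\tilde u_i>-t)=G'_i(t)$ satisfy Assumption 1. By (1) and (EC.1), their MDM probabilities converge to $p^G$. ∎

### EC.1.2. Proof of Proposition 1

For $u\in[0,\infty)$, let $X_i(u)=G_i(t)$, where $t$ is any solution of $G_S(t)=u$. The functions $X_i$ are well defined and nondecreasing, and $\sum_{i\in S}X_i(u)=u$. They are therefore 1-Lipschitz, and their derivatives form a probability vector for almost every $u$.

Put $\kappa_S(i\mid u)=X_i'(u)$, using the uniform distribution on $S$ on the exceptional null set. Then
$$(U_T\kappa_S)_i=X_i(T)/T=p^{G/T}_{i,S}.$$

Let $t_\infty$ be the first time at which $G_S$ is infinite. Under the clocks $\theta G$, the smallest time in $S$ is almost surely less than $t_\infty$. By independence and the identity $G_i=X_i\circ G_S$ on $[0,t_\infty)$,
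$$q^{\theta G}_{i,S}=\int_0^{t_\infty}\theta e^{-\theta G_S(t)}\,dG_i(t)=\int_0^\infty\theta e^{-\theta u}\,dX_i(u)=(E_\theta\kappa_S)_i.\qquad∎$$

### EC.1.3. Proof of Lemma 2

Take $\nu_i=-i$. Let the common noise be uniform on $[n,n+1]$ with probability $1/k$, and uniform on $[0,1]$ otherwise. If $x$ is the $k$th smallest product in $S$, then (1) with $\lambda_S=n-x$ gives the top-$k$ rule.

Mixing this noise with weight $\eta$ of the uniform distribution on $[0,n+1]$ ensures Assumption 1. By (EC.1), it changes each choice vector by at most $2n\eta$ in 1-norm. Let $\eta\to0$. ∎

## EC.2. Proofs of the Results in Section 4

We use the following known result.

**Lemma EC.1 (Jakobsen et al. 2016, Theorem 10).** *For every integer $s$ and every $\eta>0$, there are an integer $n$ and random integers $1\le x_1<\dots<x_s\le n$ with the following property. Any two subsequences of the same length have laws within total variation distance $\eta$.*

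Fix $2\le k\le s$, and take such a sequence of length $s+1$. Offer
$$S=\{x_1,\dots,x_k\}\cup\{x_{s+1},x_{s+1}+1,\dots,n\},\tag{EC.2}$$
with the law of $S$ as weights. Let $J$ be the position of the chosen product when $S$ is listed in increasing order.

**Lemma EC.2.** *For every RUM, there is a random variable $\omega\in[0,1]$ such that*
$$\big|\mathbb P(J>j)-\mathbb E\,\omega^j\big|\le(k+1)\eta+k^2/s\qquad\text{for }j=1,\dots,k.$$

*Proof.* It suffices to treat a fixed ranking and then average. For $x<y$, let $\xi(x,y)$ indicate that the ranking prefers $x$ to all of $y,y+1,\dots,n$. Put $\xi_i=\xi(x_i,x_{s+1})$ for $i\le s$.

We have $\xi(x_i,x_{i+1})\le\xi_i$, and the two expectations differ by at most $\eta$. Outside an event of probability $k\eta$, these two indicators therefore agree for every $i\le k$.

Suppose they agree. If $J=i\le k$, then $\xi_i=1$. If $\xi_i=1$ with $i\le k$, then $x_i$ is preferred to all later members of $S$, so $J\le i$. Thus $J>j$ exactly when $\xi_1=\dots=\xi_j=0$.

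By Lemma EC.1, the probability of this last event is within $\eta$ of the probability that $\xi_i=0$ for all $i\in I$, for any $j$-subset $I$ of $\{1,\dots,s\}$. Average over $I$, and let $\omega$ be the fraction of zeros among $\xi_1,\dots,\xi_s$. Sampling $j$ indices with replacement instead changes the probability by at most $k^2/s$ and gives $\mathbb E\,\omega^j$. ∎

### EC.2.1. Proof of Theorem 2

**Upper bound.** Write $p=p^G$. Extend $\kappa_S$ to $[0,\infty]$ by sending $0$ and $\infty$ to the uniform distribution on $S$. Then $q_S=E_\pi\kappa_S$ is a mixture of the models $q^{\theta G}$ and of uniform choice, with mixing weights that do not depend on $S$. Hence $q$ is a RUM. Since $p_S=U_1\kappa_S$, data processing gives the bound.

**Lower bound.** The function $\mathcal L^D_{\rm RUM}$ is lower semicontinuous in the data, being a minimum of a jointly lower semicontinuous function over a compact set. By Lemma 2, it suffices to consider the top-$k$ rule. Use the assortments (EC.2) with $s=k^3$ and $\eta=k^{-2}$. Let $\ell_k$ be the resulting limit of rationality, and fix a RUM that attains it.

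Map position $j\le k$ to $j/k$, and map all later positions to $\infty$. Averaged over $S$, the top-$k$ rule induces the uniform law $P_k$ on $\{1/k,\dots,1\}$. The RUM induces some law $Q_k$. Data processing and joint convexity give $\ell_k\ge D(P_k\Vert Q_k)$.

Let $\pi_k$ be the law of $-k\ln\omega\in[0,\infty]$, with $\omega$ from Lemma EC.2. Pass to a subsequence along which $\ell_k$ tends to its lower limit and $\pi_k$ converges weakly to some $\pi$. For each $u\in(0,1]$,
$$Q_k\big((u,\infty]\big)=\int e^{-\theta\lfloor ku\rfloor/k}\,\pi_k(d\theta)+O(1/k)\longrightarrow\int e^{-\theta u}\,\pi(d\theta).$$
So $Q_k$ converges weakly on $[0,\infty]$ to the law $Q$ that agrees with $E_\pi$ on $[0,1]$ and puts its remaining mass at $\infty$. Also, $P_k$ converges weakly to $U_1$.

A kernel that redistributes the atom at $\infty$ over $(1,\infty]$ turns $Q$ into $E_\pi$ and leaves $U_1$ unchanged. Lower semicontinuity and data processing now give
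$$\liminf_k\ell_k\ge D(U_1\Vert Q)\ge D(U_1\Vert E_\pi).\qquad∎$$

### EC.2.2. Proof of Corollary 1

a) We have $\mathrm{KL}(U_1\Vert E_2)=1-\ln2$, so it remains to show that no mixture does better. For $\theta=2+2v>0$,
$$\int_0^1\frac{\theta e^{-\theta u}}{2e^{-2u}}\,du=e^{-v}\Big(\frac{\sinh v}{v}+\sinh v\Big)\le e^{-v}(\cosh v+\sinh v)=1,$$
where $(\sinh v)/v$ is read as $1$ at $v=0$. Let $g$ be the density of the absolutely continuous part of $E_\pi$. By Jensen's inequality,
$$\mathrm{KL}(U_1\Vert E_\pi)-\mathrm{KL}(U_1\Vert E_2)\ge-\ln\int_0^1\frac{g(u)}{2e^{-2u}}\,du\ge0.$$

b) The density of $E_1$ is at least $1/e$ on $[0,1]$. Proposition 1 therefore gives $q^G\ge p^G/e$.

c) The inequality $q^G\ge p^G/e$ holds throughout $\overline{\mathcal P}_{\rm MDM}$, so the difference is at most one. For sharpness, use (EC.2) and let the data always select $x_k$. The top-$k$ rule has loss $\ln k$, so $\mathcal L^{\rm KL}_{\rm MDM}(d)\le\ln k$.

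By Jensen's inequality, every RUM has loss at least $-\ln\mathbb P(J=k)$. Lemma EC.2 gives
$$\mathbb P(J=k)\le\max_{0\le\omega\le1}\omega^{k-1}(1-\omega)+2(k+1)\eta+\frac{2k^2}{s},$$
and the maximum equals $k^{-1}(1-1/k)^{k-1}$. Letting $\eta\to0$ and $s\to\infty$ shows that the supremum is at least $-(k-1)\ln(1-1/k)$. This tends to one as $k\to\infty$.

If b) held with a constant $C<e$, it would extend to $\overline{\mathcal P}_{\rm MDM}$ by compactness of $\mathcal P_{\rm RUM}$. The supremum would then be at most $\ln C<1$, a contradiction. ∎

## EC.3. Proof of Theorem 3

**Upper bound.** Write $q=q^G$ and take $p=p^{G/T}$. The bound follows from Lemma 1, Proposition 1 and data processing.

Rescaling gives $\mathrm{TV}(E_1,U_T)=\mathrm{TV}(E_T,U_1)$, whose minimum is $\Delta$ by (4). Also, $\mathrm{KL}(E_1\Vert U_T)=\infty$ for every $T$. It remains to prove the lower bound for general $D$.

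**Step 1: The data.** Fix $k\ge2$. Put $K=k^2$ and $M=k^3$, and choose an integer
$$g\ge6kK^3M^2(M+1).$$
Apply Lemma EC.1 with $s=Kg$ and $\eta=1/g$. Offer $S=\{x_1,\dots,x_s\}$, with its law as weights. Split the positions into $K$ consecutive groups $\Gamma_1,\dots,\Gamma_K$ of size $g$.

Let $\rho=e^{-1/(kg)}$. Independently for each product $x$, let its utility be uniform on $[n-x,n-x+1]$ with probability $1-\rho$, and uniform on $[-1,0]$ otherwise. Since $\rho^s=e^{-k}$, the resulting data are
$$q_{x_i,S}=(1-\rho)\rho^{i-1}+e^{-k}/s.$$

Let $\ell_k=\mathcal L^D_{\rm MDM}(q)$, and let $p=p^G$ attain this minimum. Define
$$H_x(t)=\min\{G_x(t),1/g\},\qquad h_a(t)=\sum_{i\in\Gamma_a}H_{x_i}(t).$$
Each $h_a$ is continuous and nondecreasing from $0$ to $1$. For $v\in\{0,1/M,\dots,1\}$, let $t_{c,v}$ be the first time at which $h_c$ equals $v$. This time depends only on the products in group $c$.

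**Step 2: Groups on the same side of $c$ have similar mass.** Fix $c$ and $v$, and fix distinct $a,a'$ that are both less than $c$ or both greater than $c$. Put $Y_i=gH_{x_i}(t_{c,v})\in[0,1]$.

For all distinct $i,i'\in\Gamma_a\cup\Gamma_{a'}$, the product $Y_iY_{i'}$ is the same function of the subsequence indexed by $\{i,i'\}\cup\Gamma_c$. All these products therefore have expectations within $\eta$ of a common number $\gamma\ge0$. Expanding the square gives
$$\mathbb E\big(h_a(t_{c,v})-h_{a'}(t_{c,v})\big)^2\le\frac{2g+2g(g-1)(\gamma+\eta)-2g^2(\gamma-\eta)}{g^2}\le\frac6g.$$

Call $S$ *good* if all these differences are at most $1/M$ in absolute value. There are at most $K^3(M+1)$ choices of $(a,a',c,v)$. By Markov's inequality and the choice of $g$, the assortment is good with probability at least $1-1/k$. Since $D\ge0$, we can fix a good $S$ with
$$D(q_S\Vert p_S)\le\frac{\ell_k}{1-1/k}.\tag{EC.3}$$

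**Step 3: The MDM profile is a step function.** Let $t^*=t_{c,v}$ be the largest of the times from Step 1 that do not exceed $t_S$. It exists because $t_{c,0}=0$.

For any group $a$, round $h_a(t_S)$ down to a multiple $v'$ of $1/M$. Then $t_{a,v'}\le t_S$, and hence $t_{a,v'}\le t^*$. It follows that
$$h_a(t^*)\le h_a(t_S)\le h_a(t^*)+1/M.$$
Because $S$ is good,
$$|h_a(t_S)-h_{a'}(t_S)|\le2/M\qquad\text{whenever }a,a'\text{ are on the same side of }c.\tag{EC.4}$$

Consider the following kernel from $S$ to $[0,\infty]$. For $i\in\Gamma_a$, it sends $x_i$ to $a/k$ with probability $\min\{1,1/(gp_{x_i,S})\}$, read as $1$ if $p_{x_i,S}=0$. Otherwise it sends $x_i$ to $\infty$. Let $P_k$ and $Q_k$ be the images of $p_S$ and $q_S$.

The law $P_k$ has mass $h_a(t_S)$ at $a/k$ and its remaining mass at $\infty$. By (EC.4) and $K/M=1/k$, it is within $O(1/k)$ in total variation of a mixture of the following four laws:

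- the uniform law on $\{a/k:1\le a<c\}$;
- the point mass at $c/k$;
- the uniform law on $\{a/k:c<a\le K\}$;
- the point mass at $\infty$.

An empty range receives weight zero.

At most $g$ products have $p_{x_i,S}>1/g$. Their total probability under $q_S$ is at most $g(1-\rho)+e^{-k}\le1/k+e^{-k}$. Thus $Q_k$ is within $O(1/k)$ of the law of $\lceil kZ\rceil/k$, where $Z\sim E_1$.

**Step 4: Passing to the limit.** Take a subsequence along which $\ell_k$ tends to its lower limit, the four mixing weights converge, and $c/k\to T\in[0,\infty]$. The third law above stochastically dominates the uniform law on $\{1/k,\dots,k\}$, so its mass escapes to $\infty$. Therefore $Q_k\to E_1$ and
$$P_k\longrightarrow P=mU_T+\alpha\delta_T+(1-m-\alpha)\delta_\infty$$
weakly, for some $m,\alpha\ge0$. Here $U_0=\delta_0$ and $U_\infty=\delta_\infty$. Inequality (EC.3), data processing and lower semicontinuity give
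$$\liminf_k\ell_k\ge D(E_1\Vert P).$$

If $m>0$ and $0<T<\infty$, spread any mass at $T$ and $\infty$ uniformly over $[T,T/m]$. This turns $P$ into $U_{T/m}$. In all other cases $P$ is carried by $\{0,T,\infty\}$, and sending these points to $U_1$ turns $P$ into $U_1$.

Both operations are Markov kernels that leave $E_1$ unchanged. A final application of data processing gives
$$\liminf_k\ell_k\ge\inf_{0<T'<\infty}D(E_1\Vert U_{T'}),$$
which matches the upper bound. ∎
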